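# CHARACTERIZING MINIMAX REGRET UNDER ALL-ROUND OBEDIENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that acts through recommendations can run only the experiments that informed receivers accept, and their acceptance depends on the model being learned. For finite model classes, a closure condition is known to decide whether regret can be sublinear. We determine the minimax regret itself, for finite and infinite classes. It equals a one-shot quantity, the *escape cost*, up to logarithmic factors and factors polynomial in the episode length and the statistical size of the class, with a comparable change in the failure probability. The theorem places no structural condition on the obedient sets, so it also characterizes episodic learning under unknown hard constraints. For convex mechanism classes of dimension $d$, robust obedience on a confidence set is near-optimal at every failure probability below $1/(d+1)$, and this threshold is sharp. Without convexity, regret can grow polynomially in the inverse failure probability. Finally, we give an exact learnability criterion for every class of finite-state dynamics. For infinite classes, the original closure condition is neither necessary nor sufficient.

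## 1 INTRODUCTION

When strategic receivers execute the actions, a learner must explore with mechanisms that are obedient under a model it does not yet know. Anonymous (2026) describes this difficulty through the *obedient observability closure*. Experiments acceptable under all retained models eliminate some of those models, which makes further experiments acceptable. For a finite class, sublinear regret is possible exactly when each terminal set has a common optimal mechanism. Regret is then logarithmic for each fixed instance.

This dichotomy does not cover the usual model-based problem, in which transition laws vary continuously. No finite sample removes nearby models, so their incentive constraints stay in force. The cost of meeting those constraints, the permitted frequency of a probe, and the value of its information all change with the horizon. We first ask for the best possible regret of a given class at a given horizon. Existing rates typically assume a strictly feasible policy or a similar regularity condition, and their lower bounds concern selected hard instances.

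We then ask whether a learner needs to satisfy all retained models at once. Closure imposes this rule, as do confidence-set methods for safe exploration. The actual requirement is weaker: under each model separately, a violation must be unlikely. With many models, a random mechanism can meet this requirement even though every realization is disobedient under some model.

We make three contributions.

**A formula for minimax regret.** The escape cost of a candidate set is the regret paid per unit of disagreement encountered among its models. The largest escape cost bounds minimax regret from both sides (Theorem 1). The result covers finite classes with general feedback, every class of finite-state dynamics, and Gaussian classes of bounded eluder dimension and entropy. It needs no feasibility margin, known safe mechanism, or observed reward.

**When robust obedience is optimal.** In a convex class of dimension $d$, accepting a failure probability below $1/(d+1)$ gives no advantage over robust obedience beyond the factors in our bounds (Theorem 2). The failure probability of such a learner can therefore be reduced at logarithmic cost. This is false without convexity (Proposition 5).

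**Closure for infinite classes.** For finite-state dynamics, we characterize sublinear regret exactly (Theorem 4). In the convex case, the criterion uses a local closure that stabilizes in at most as many steps as there are transition rows.

## 2 Related Work

The closest work is Anonymous (2026), whose obedience model and all-round criterion we adopt. That paper proves the finite-class criterion and bounds diagnostic time by a Hellinger escape modulus. The modulus depends on the least separated model pair and does not account for the cost of a probe. Zu et al. (2025) obtain square-root regret with exact persuasiveness under a regularity condition. Bernasconi et al. (2022) show that all-round persuasiveness can be impossible in sequential problems, and they bound cumulative violations instead.

Safe exploration usually restricts play to decisions certified by a confidence set (Sui et al., 2015; Amani et al., 2019). Rates for constrained MDPs with zero violations depend on feasibility margins (Liu et al., 2021; Zuo & Stradi, 2026). For general constraint classes, Sridharan & Yoo (2024) trade loss against the width of a version space, and our ratio is related to theirs. They allow adversarial losses under full information. Their lower bound is asymptotic and concerns whether regret can be sublinear. Saligrama (2026) proves lower bounds for safe control by stopping the record before a committing action reveals its outcome, and gives a sufficient condition for recovery. We also stop before an outcome, but use a rule that yields a matching bound for each class.

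The information ratio (Russo & Van Roy, 2018) and the decision–estimation coefficient (Foster et al., 2021; 2023b; Chen et al., 2024) reduce interactive learning to one-shot tradeoffs when every decision is permitted. With hidden rewards, pairwise divergences alone cannot give a tight characterization (Foster et al., 2023a). Our bounds accordingly include an envelope parameter. To our knowledge, Theorem 1 is the first characterization of this type for unknown hard constraints.

We borrow the eluder counting argument from Russo & Van Roy (2013), bracketed likelihood bounds from Wong & Shen (1995) and Liu et al. (2022), and infrequent updates from Abbasi-Yadkori et al. (2011). The algorithm for Theorem 4 follows the explore-or-exploit scheme of Kearns & Singh (2002). Our use of Helly's theorem is modeled on the centerpoint argument (Rado, 1946).

## 3 Model: Mechanisms, Rows, and Regret

A learner knows a class $\Theta$ containing the true model and interacts for $T\ge3$ reset episodes. Before episode $t$, it selects and announces a mechanism $\pi_t\in\mathcal P$, possibly at random. A followed mechanism produces $H$ transitions. At each transition, a *row* $x$ is generated from the mechanism and the logged past by a model-independent kernel. An outcome is then drawn with density $q_\theta(x,\cdot)$. Rows, outcomes, and messages are logged.

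In a fully logged Markov system, a row is a stage–state–action triple, and its outcome contains the next state and feedback. General episode feedback is covered by taking $H=1$ and $x=\pi$, with the whole episode log as the outcome. All objects below, including suprema over sets of models, are assumed measurable. For suprema, this holds whenever $\Theta$ is countable, the alphabets are finite, or densities are continuous in a parameter from a separable metric space.

Each model specifies a nonempty set $\Pi(\theta)$ of obedient mechanisms and a payoff $J_\theta(\pi)\in[0,1]$, which need not be observed. These sets are arbitrary. They may express dynamic obedience under public or private recommendations, unique implementation, or a physical safety requirement. Write $J_\theta^\star=\sup_{\Pi(\theta)}J_\theta$ and
$$
\Delta_\theta(\pi)=\begin{cases}J_\theta^\star-J_\theta(\pi),&\pi\in\Pi(\theta),\\ \infty,&\text{otherwise,}\end{cases}
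\qquad L_t^\theta=\sum_{s\le t}\Delta_\theta(\pi_s).
$$

To express obedience and regret together, define the *trimmed mean* of a random variable $Z\in[0,\infty]$ by
$$
\mathbb E^\delta[Z]=\inf\{\mathbb E[\omega Z]:0\le\omega\le1,\ \mathbb E\omega\ge1-\delta\},\qquad 0\cdot\infty=0.
$$
It discards the worst $\delta$ of probability and depends only on the law of $Z$. The minimax obedient regret is
$$
R^\star(T,\delta)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\ \mathbb E^\delta_\theta[L_T^\theta].
$$
A finite value requires obedience in all episodes with probability at least $1-\delta$ under every model. The minimax expected pseudo-regret among such algorithms differs from $R^\star(T,\delta)$ by at most $\delta T$, because payoffs lie in $[0,1]$. The two criteria thus agree within one when $\delta\le1/T$.

Once a disobedient mechanism is chosen, $L_T^\theta=\infty$ whatever the receivers do next. In the proofs we may therefore let receivers always follow.

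### 3.1 Statistical Size

Write $\mathsf h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$, and let $\mathsf h^2_{\theta,\theta'}(x)$ be this distance between two models at row $x$. The *disagreement* of a nonempty set $C\subseteq\Theta$ is
$$
w_C(x)=\max\Big\{\frac1T,\ \sup_{\theta,\theta'\in C}\mathsf h^2_{\theta,\theta'}(x)\Big\}\le1.
$$
Three parameters govern the precision of our bounds. None involves incentives or payoffs.

- The *bracketing number* $N$ is the least number of pairs $0\le l_k\le u_k$ such that every $q_\theta$ lies between some pair and $\int(u_k-l_k)(x,y)\,dy\le1/T$ for all $x$.
- The *eluder dimension* $D\ge1$ bounds the length of any sequence $(x_i,\theta_i,\theta_i')$ for which some $\eta\ge1/T$ satisfies $\sum_{j<i}\mathsf h^2_{\theta_i,\theta_i'}(x_j)\le\eta<\mathsf h^2_{\theta_i,\theta_i'}(x_i)$ for all $i$.
- The *envelope ratio* $\kappa\ge1$ satisfies $\int\sup_{\theta,\theta'\in C}(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2(x,y)\,dy\le\kappa\,w_C(x)$ for all $C$ and $x$.

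We assume that all three are finite. Appendix D.1 verifies the following bounds.

| Class | $D$ | $\log N$ | $\kappa$ |
|---|---|---|---|
| $M$ models, general feedback | $M^2$ | $\log M$ | $M^2$ |
| Any class with $n$ rows and $m$ outcomes | $n$ | $nm\log(mT)$ | $2m$ |
| Outcomes $\mathcal N(f_\theta(x),1)$ with $f_\theta\in[-1,1]$ | $O$(eluder dimension of the means) | sup-norm entropy at scale $\Theta(1/T)$ | $O(1)$ |
| The same with linear means, parameters and features in the unit ball of $\mathbb R^n$ | $O(n\log T)$ | $O(n\log T)$ | $O(1)$ |

## 4 Escape Cost and Minimax Regret

A learner can shrink a candidate set only by visiting rows on which its models disagree. One episode of $\pi$ encounters expected disagreement
$$
b_\theta^C(\pi)=\mathbb E_\theta^\pi\sum_{h=1}^Hw_C(x_h).
$$
The ratio $\Delta_\theta(\pi)/b_\theta^C(\pi)$ is the regret paid per unit of disagreement. The floor $1/T$ in $w_C$ accounts for the option of waiting until the horizon ends. Define the *escape cost* by
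$$
\Phi(T,\delta)=\sup_{\varnothing\ne C\subseteq\Theta}\ \inf_{\rho}\ \sup_{\theta\in C}\ \mathbb E^\delta_{\pi\sim\rho}\left[\frac{\Delta_\theta(\pi)}{b_\theta^C(\pi)}\right].\tag{1}
$$
Here $\rho$ ranges over lotteries on $\mathcal P$. The drawn mechanism is announced, so obedience is checked for each realization. For $0<\varepsilon\le1$, put
$$
\Lambda_\varepsilon=2^{11}\kappa\,\varepsilon^{-3}\log^2\frac{16N}\varepsilon,\qquad K=21D\log T,\qquad\beta_\delta=H+\log\frac{4N}\delta.
$$

**Theorem 1 (Escape cost characterizes obedient regret).** *For every problem in Section 3 and every $0<\delta<1/4$,*
$$
\frac{\Phi(T,4\delta)}{4\Lambda_1}\ \le\ R^\star(T,\delta)\ \le\ 2K\beta_\delta\,\Phi\Big(T,\frac\delta{2K}\Big).
$$
*The upper bound holds for all $\delta\in(0,1)$. With probability at least $1-\delta/2$, its algorithm draws at most $K$ mechanisms.*

There is no additive term and no growth condition on $\Phi$. The theorem therefore applies at every scale, from logarithmic to linear regret. Although each experiment may unlock the next, the cost of the whole process is governed by a single hardest candidate set.

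In the visibility example of Anonymous (2026), obedient public mechanisms never visit the row on which the two models differ. Hence $b^C_\theta=H/T$, and the escape cost is linear. The private diagnostic visits that row with constant probability, giving bounded escape cost.

Intermediate rates arise from sets that shrink with $T$. Consider a set of Hellinger diameter $r$ on which the unavoidable gap is of order $r$. If information is free, the ratio is of order $r/\max\{r^2,1/T\}$, which peaks at $\sqrt T$. If information has constant cost, the ratio is of order $\min\{r^{-2},rT\}$, which peaks at $T^{2/3}$.

The lower bound must transfer a rare event, disobedience, between models. A bound in total variation would add an error much larger than $\delta$. We instead construct one law of the early history that is dominated, within a factor of two, by its law under *every* model in $C$ (Lemma 6). We run the learner under this law, select a transition in proportion to its disagreement, and output the mechanism then in use. The resulting lottery bounds (1).

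For the upper bound, the learner forms a likelihood confidence set and draws one mechanism from a lottery for that set. It repeats the mechanism until the accumulated disagreement reaches $\beta_\delta$, and then updates. Repetition adds no risk of disobedience, so risk is incurred only once per phase.

## 5 Hidden Mixing and the Price of Confidence

Call the problem *convex of dimension $d$* if $\mathcal P\subseteq\mathbb R^d$ is compact and convex, every $\Pi(\theta)$ is closed and convex, and both the payoff and the law of an episode's rows and outcomes are affine in $\pi$. Hidden mixtures of deterministic causal plans in a finite, fully logged system have this form (Anonymous, 2026, Lemma 15).

Restricting (1) to a single mechanism gives the *robust escape cost*
$$
\Phi_{\rm rob}(T)=\sup_{\varnothing\ne C\subseteq\Theta}\ \inf_{\pi\in\bigcap_{\theta\in C}\Pi(\theta)}\ \sup_{\theta\in C}\frac{\Delta_\theta(\pi)}{b_\theta^C(\pi)},
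$$
with $\inf\varnothing=\infty$. This quantity involves neither lotteries nor a failure probability.

**Theorem 2 (Robust obedience is near-optimal below a sharp threshold).** *Suppose the problem is convex of dimension $d$. Let $0<\delta<1/(d+1)$ and $\varepsilon=(1-(d+1)\delta)/6$. Then*
$$
\frac{\varepsilon^3}{2\Lambda_\varepsilon}\,\Phi_{\rm rob}(T)\ \le\ R^\star(T,\delta)\ \le\ 2K\beta_\delta\,\Phi_{\rm rob}(T).
$$
*For each $d\ge1$, some convex problem of dimension $d$ has $\Phi_{\rm rob}(T)=\infty$ and $R^\star(T,1/(d+1))=0$.*

The dimension of a history-dependent mechanism class can be very large. Once $\delta\le1/(2d+2)$, however, $\varepsilon\ge1/12$ and no factor of $d$ appears in either bound. The proof averages the learner's early mechanisms to satisfy any $d+1$ chosen models. Helly's theorem then gives one mechanism that satisfies them all.

**Corollary 3 (Confidence amplification).** *Under the assumptions of Theorem 2, every $\delta'\in(0,\delta]$ satisfies*
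$$
R^\star(T,\delta')\le4\varepsilon^{-3}\Lambda_\varepsilon K\Big(H+\log\frac{4N}{\delta'}\Big)R^\star(T,\delta).
$$

This follows by combining the two bounds. Amplification by independent repetition is unavailable here, because each repetition adds another chance of violation.

## 6 Local Closure for Infinite Model Classes

Logarithmic factors leave the exact boundary of sublinear regret undecided. We now locate it for systems with $n$ rows and $m$ outcomes. Call a problem *learnable* if $R^\star(T,\delta_T)=o(T)$ for some $\delta_T\to0$.

A *table* $q$ assigns an outcome distribution to every row. For a set $\mathsf X$ of rows, let
$$
U_\eta(\mathsf X,q)=\{\theta:|q_\theta(x,y)-q(x,y)|\le\eta\ \text{ for all }x\in\mathsf X\text{ and all }y\}.
$$
A mechanism *leaves $\mathsf X$ under $q$* if it visits a row outside $\mathsf X$ with positive probability under that table. Set $\mathsf X_0=\varnothing$. Let $\mathsf X_{k+1}$ consist of the rows reached under $q$ by mechanisms that are obedient throughout $U_\eta(\mathsf X_k,q)$ for some $\eta>0$. By induction these sets increase, so they stabilize within $n$ steps. Their limit $\mathsf X_\infty(q)$ is the *local closure*.

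**Theorem 4 (Exact learnability).** *Let $\Theta$ be any class of systems with $n$ rows and $m$ outcomes.*

*(a) The problem is learnable if and only if, for every $\mathsf X$, $q$, and $\varepsilon>0$, there are $\eta>0$ and a lottery $\rho$ such that*
$$
\rho\{\pi\in\Pi(\theta):\Delta_\theta(\pi)\le\varepsilon\ \text{ or }\ \pi\text{ leaves }\mathsf X\text{ under }q\}\ge1-\varepsilon\qquad\forall\theta\in U_\eta(\mathsf X,q).\tag{2}
$$

*(b) A convex problem is learnable if and only if, for every $q$ in the topological closure of $\{q_\theta\}$ and every $\varepsilon>0$, one mechanism is obedient and $\varepsilon$-optimal throughout $U_\eta(\mathsf X_\infty(q),q)$ for some $\eta>0$.*

For finite $\Theta$, small neighborhoods contain only exact matches, and local closure reduces to the rowwise closure of Anonymous (2026). For infinite classes, both neighborhoods and lotteries are needed.

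**Proposition 5 (The finite-class criterion fails in both directions).** *There are two finite-state recommendation problems with compact model and mechanism classes, closed obedient sets, and continuous payoffs that have the following properties.*

*(i) The first is convex, and every obedient observability closure is a singleton. Yet every algorithm with failure probability at most $\delta$ has expected regret at least $(1-2\delta)T$ under every model.*

*(ii) In the second, the closure is $\Theta$ and has no common optimal mechanism. Yet for $\delta\le1/32$, $R^\star(T,\delta)$ equals $\min\{T,\delta^{-2}\}$ up to a factor $O(\log^2T)$.*

The second problem has regret $O(\sqrt T)$ at $\delta=T^{-1/4}$ and nearly linear regret at $\delta=T^{-1/2}$. Corollary 3 therefore fails without convexity.

## 7 Discussion

The escape cost turns the question of which experiments become accessible into a formula for regret. Convexity ensures that restricting play to robustly obedient mechanisms loses little. Outside the convex case, the failure probability can change the regret exponent.

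The results are statistical, and we do not claim that (1) can be optimized efficiently. We have not optimized the polynomial factors, although neither $D$ nor $\kappa$ can be removed (Remark 8). The analysis assumes episode resets and that receivers follow obedient recommendations. It does not characterize regret under adversarial equilibrium selection.

## A Lower Bounds

### A.1 A Common Law for the Early History

Fix an algorithm and a nonempty $C\subseteq\Theta$, and write $w=w_C$ and $b_\theta=b^C_\theta$. Number the transitions $(x_i,Y_i)$ consecutively across episodes. Given $\varepsilon\in(0,1]$, set
$$
\lambda=1/\Lambda_\varepsilon,\qquad I=\min\Big\{i:\sum_{j\le i}w(x_j)\ge\lambda\Big\}.
$$
Since $w\ge1/T$ and $\lambda<1$, we have $I\le TH$. Let $\tau$ be the episode containing transition $I$. The *stopped record* consists of the announced mechanisms and the log up to and including $x_I$. It excludes $Y_I$.

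**Lemma 6 (Common history).** *There is a probability law $\nu$ on stopped records such that $\nu\le(1+\varepsilon)\mathbb P_\theta$ for every $\theta\in C$.*

*Proof.* We condition a reference law on an event where all likelihood ratios are bounded below. Fix $\theta_0\in C$, write $p=q_{\theta_0}$ and $\mathbb P_0=\mathbb P_{\theta_0}$, and put
$$
g=\sup_{\theta,\theta'\in C}|\sqrt{q_\theta}-\sqrt{q_{\theta'}}|,\qquad s=\frac4\varepsilon\log\frac{16N}\varepsilon\ge1.
$$
Then $\int g^2\le\kappa w$ at each row, and $\lambda=\varepsilon/(128\kappa s^2)$.

Call an outcome *ordinary* if $p>0$ and $g\le\sqrt p/(4s)$. All other outcomes satisfy $\sqrt p\le4sg$, so they have total $p$-probability at most $16s^2\kappa w$. Let $O$ be the event that $Y_i$ is ordinary for all $i<I$. The event $\{i<I\}$ is determined before $Y_i$ is drawn, and $\sum_{i<I}w(x_i)<\lambda$. Hence
$$
\mathbb P_0(O^c)\le16s^2\kappa\lambda=\varepsilon/8.
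$$

For each bracket $k$ containing a model of $C$, define $\ell_k=\max\{l_k,(\sqrt p-g)_+^2\}$. Every $\theta\in C$ in that bracket has $q_\theta\ge\ell_k$. Moreover,
$$
|\sqrt{\ell_k}-\sqrt p|\le g,\qquad\int\ell_k\ge1-1/T\ge1-w.
$$
On ordinary outcomes, $v=\sqrt{\ell_k/p}-1$ satisfies $|v|\le1/(4s)$. Taylor's theorem gives
$$
(p/\ell_k)^s=(1+v)^{-2s}\le1-2sv+10s^2v^2,
$$
because half the second derivative is at most $3s^2(1-\frac1{4s})^{-4s}\le3(4/3)^4s^2<10s^2$. For the linear term,
$$
-2\int\sqrt p\,(\sqrt{\ell_k}-\sqrt p)=\int(\sqrt{\ell_k}-\sqrt p)^2+1-\int\ell_k\le2\kappa w.
$$
Removing the nonordinary outcomes changes the left side by at most $8s\int g^2$. Thus $-2\int_{\rm ord}pv\le10s\kappa w$. Also $\int_{\rm ord}pv^2\le\kappa w$, and therefore
$$
\int_{\rm ord}p\,(p/\ell_k)^s\le1+20s^2\kappa w.\tag{3}
$$

Let $Z_k=\prod_{i<I}(\ell_k/p)(x_i,Y_i)$. By (3), the running product of the factors
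$$
\mathbf 1\{Y_i\text{ ordinary}\}\,(p/\ell_k)^s(x_i,Y_i)\,e^{-20s^2\kappa w(x_i)},\qquad i<I,
$$
is a nonnegative supermartingale under $\mathbb P_0$. It follows that $\mathbb E_0[\mathbf 1_OZ_k^{-s}]\le e^{20s^2\kappa\lambda}\le2$. Markov's inequality gives
$$
\mathbb P_0(O,\ Z_k<e^{-\varepsilon/4})\le2e^{-s\varepsilon/4}=\frac\varepsilon{8N}.
$$
The event $G=O\cap\{Z_k\ge e^{-\varepsilon/4}\ \forall k\}$ consequently has probability at least $1-\varepsilon/4$.

All kernels other than the outcome densities are model-independent. For any event $A$ of the stopped record and any $\theta\in C$,
$$
\mathbb P_\theta(A)\ge\mathbb E_0\Big[\mathbf 1_A\prod_{i<I}\frac{q_\theta}p(x_i,Y_i)\Big]\ge e^{-\varepsilon/4}\,\mathbb P_0(A\cap G).
$$
Take $\nu=\mathbb P_0(\cdot\mid G)$. The function $e^{\varepsilon/4}/(1-\varepsilon/4)$ is convex, equals one at $\varepsilon=0$, and is below two at $\varepsilon=1$. It is thus at most $1+\varepsilon$. □

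### A.2 Extracting a Lottery

Trimming may depend on the whole run, so we first replace it by a cap that can be checked before each episode's transitions. Suppose $R^\star(T,\delta)<R<\infty$, and fix an algorithm whose trimmed regret is below $R$ under every model. Put $z=R/(\varepsilon\delta)$. For any weight $\omega\in[0,1]$ and $L\in[0,\infty]$,
$$
\mathbf 1\{L>z\}\le1-\omega+\omega L/z,\qquad\min\{L,z\}\le\omega L+(1-\omega)z.
$$
Taking expectations gives, for every $\theta$,
$$
\mathbb P_\theta(L_T^\theta>z)\le(1+\varepsilon)\delta,\qquad\mathbb E_\theta\min\{L_T^\theta,z\}\le(1+1/\varepsilon)R.\tag{4}
$$
Let $W_t$ be the sum of $w$ over the rows of episode $t$. Its conditional mean under $\theta$, given the past and $\pi_t$, is $b_\theta(\pi_t)$.

*Proof of the lower bound in Theorem 1.* Fix $C$ and take $\varepsilon=1$. Draw a stopped record from $\nu$, and select $i\le I$ with probability proportional to $w(x_i)$. Let $\hat t$ be its episode, and let $\rho$ be the law of $\pi_{\hat t}$. This lottery does not depend on $\theta$.

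For $\theta\in C$, use the weight $\omega=\mathbf 1\{L^\theta_{\hat t}\le z\}$. By Lemma 6 and (4), the discarded probability is at most
$$
\nu(L_\tau^\theta>z)\le2\,\mathbb P_\theta(L^\theta_T>z)\le4\delta.
$$
The normalizing sum in the selection of $i$ is at least $\lambda$. Apply Lemma 6, and then extend the sum from $i\le I$ to the whole run:
$$
\begin{aligned}
\mathbb E\Big[\omega\,\frac{\Delta_\theta(\pi_{\hat t})}{b_\theta(\pi_{\hat t})}\Big]
&\le\frac2\lambda\,\mathbb E_\theta\sum_{t=1}^TW_t\,\mathbf 1\{L_t^\theta\le z\}\frac{\Delta_\theta(\pi_t)}{b_\theta(\pi_t)}\\
&=\frac2\lambda\,\mathbb E_\theta\sum_{t=1}^T\mathbf 1\{L_t^\theta\le z\}\Delta_\theta(\pi_t)
\le\frac2\lambda\,\mathbb E_\theta\min\{L^\theta_T,z\}\le4\Lambda_1R.
\end{aligned}
$$
The equality holds because $L_t^\theta$ is determined once $\pi_t$ is chosen. Since $C$ was arbitrary, $\Phi(T,4\delta)\le4\Lambda_1R$. Let $R$ decrease to $R^\star(T,\delta)$. □

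### A.3 Extracting a Robust Mechanism

We use Helly's theorem in the following form: a family of compact convex subsets of $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does.

*Proof of the lower bound in Theorem 2.* Use the stated $\varepsilon\le1/6$, and keep $R$, $z$, and $\nu$ as above. For $\theta\in C$, the set
$$
A_\theta=\Big\{\pi\in\Pi(\theta):\Delta_\theta(\pi)\le\frac{2R}{\varepsilon^3\lambda}\,b_\theta(\pi)\Big\}
$$
is compact and convex. It suffices to find a point in $\bigcap_{\theta\in F}A_\theta$ for each $F\subseteq C$ with $|F|\le d+1$.

Let $G_F=\{L_\tau^\theta\le z\ \forall\theta\in F\}$. Lemma 6 and (4) give
$$
\nu(G_F^c)\le(d+1)\delta(1+\varepsilon)^2\le(1-6\varepsilon)(1+3\varepsilon)\le1-3\varepsilon.
$$
Average the mechanisms used on this event:
$$
\bar\pi=\frac1Z\,\mathbb E_\nu\Big[\mathbf 1_{G_F}\sum_{t\le\tau}\pi_t\Big],\qquad Z=\mathbb E_\nu[\mathbf 1_{G_F}\tau]>0.
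$$
Fix $\theta\in F$. Every mechanism in the average belongs to $\Pi(\theta)$, so $\bar\pi\in\Pi(\theta)$. By affinity, Lemma 6, and (4),
$$
Z\Delta_\theta(\bar\pi)=\mathbb E_\nu[\mathbf 1_{G_F}L_\tau^\theta]\le(1+\varepsilon)(1+1/\varepsilon)R\le2R/\varepsilon.\tag{5}
$$

It remains to bound the disagreement from below. Put $B_t=\sum_{s\le t}b_\theta(\pi_s)$. The variable $\sum_tW_t\mathbf 1\{B_t\le\varepsilon\lambda\}$ has $\mathbb P_\theta$-mean at most $\varepsilon\lambda$. It is at least $\lambda$ whenever $B_\tau\le\varepsilon\lambda$. Hence $\mathbb P_\theta(B_\tau\le\varepsilon\lambda)\le\varepsilon$, and this event has $\nu$-probability at most $2\varepsilon$. Therefore
$$
Zb_\theta(\bar\pi)=\mathbb E_\nu[\mathbf 1_{G_F}B_\tau]\ge(3\varepsilon-2\varepsilon)\,\varepsilon\lambda=\varepsilon^2\lambda.\tag{6}
$$
Equations (5) and (6) show that $\bar\pi\in A_\theta$. Helly's theorem now gives $\Phi_{\rm rob}(T)\le2\Lambda_\varepsilon R/\varepsilon^3$. Let $R$ decrease to $R^\star(T,\delta)$. □

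Appendix D.2 proves that the threshold is sharp.

## B Upper Bounds

The number of updates is controlled by the counting argument of Russo & Van Roy (2013), which we include in the form needed.

**Lemma 7 (Eluder counting).** *Suppose rows $x_i$ and sets $C_i$, for $i\le TH$, satisfy $\sum_{j<i}\mathsf h^2_{\theta,\theta'}(x_j)\le B$ for all $\theta,\theta'\in C_i$. Then $\sum_iw_{C_i}(x_i)\le H+D(1+B\log T)$.*

*Proof.* Fix $\eta\ge1/T$. For each $i$ with $w_{C_i}(x_i)>\eta$, choose a pair in $C_i$ whose squared distance at $x_i$ exceeds $\eta$. Process these indices in order, using $\lfloor B/\eta\rfloor+1$ initially empty lists. Append $i$ to a list on which its pair has total squared distance at most $\eta$. The hypothesis guarantees that such a list exists. Each list has length at most $D$, so there are at most $D(1+B/\eta)$ such indices. Finally,
$$
\sum_iw_{C_i}(x_i)\le H+\int_{1/T}^1\#\{i:w_{C_i}(x_i)>\eta\}\,d\eta\le H+D(1+B\log T).\qquad\square
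$$

*Proof of the upper bounds in Theorems 1 and 2.* Since $\Phi(T,\cdot)\le\Phi_{\rm rob}(T)$, it suffices to treat Theorem 1. Write $\beta=\beta_\delta$, and fix a finite $\varphi>\Phi(T,\delta/(2K))$.

**Algorithm.** Assign every model to one bracket, and discard unused brackets. At the start of a phase, compute $\mathcal L_k=\prod_iu_k(x_i,Y_i)$ over all past transitions. Retain the brackets with $\mathcal L_k\ge e^{-\beta}\max_j\mathcal L_j$, and let $C$ contain their models. Only finitely many sets $C$ can arise. For each, fix a lottery $\rho_C$ whose objective in (1), at level $\delta/(2K)$, is below $\varphi$.

Draw one mechanism from $\rho_C$. Repeat it until the end of the episode in which the phase's sum of $w_C$ reaches $\beta$, or until the horizon ends. The sum in any phase is at most $\beta+H\le2\beta$.

**Coverage.** Fix the truth $\theta$, and put $d_k(x)=\mathsf h^2(u_k(x,\cdot),q_\theta(x,\cdot))$. We have $\int u_k\le1+1/T$ and $\int\sqrt{u_kq_\theta}\le1+1/(2T)-d_k$. The processes
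$$
\prod_i\frac{u_k}{q_\theta}(x_i,Y_i)\,e^{-1/T},\qquad\prod_i\sqrt{\frac{u_k}{q_\theta}(x_i,Y_i)}\;e^{d_k(x_i)-1/(2T)}
$$
are therefore nonnegative supermartingales. By Ville's inequality, all of them stay below $4N/\delta$ on an event $\mathcal G$ of probability at least $1-\delta/2$.

On $\mathcal G$, the first process gives $\mathcal L_k\le e^\beta\prod_iq_\theta(x_i,Y_i)$ for every $k$. The true bracket has likelihood at least $\prod_iq_\theta(x_i,Y_i)$, so it is always retained.

**Number of phases.** Work on $\mathcal G$. Each retained bracket has $\mathcal L_k\ge e^{-\beta}\prod_iq_\theta(x_i,Y_i)$. The second process then gives $\sum_id_k(x_i)\le3\beta/2$, where the sum covers earlier phases. A model $\theta'$ in that bracket satisfies $\mathsf h^2_{\theta',\theta}\le2d_k+1/T$. Its cumulative squared distance from the truth is thus at most $3\beta+H\le4\beta$.

By the triangle inequality, any two retained models have cumulative squared distance at most $16\beta$. The current phase adds at most $2\beta$, so Lemma 7 applies with $B=18\beta$. Every phase except the last accumulates disagreement at least $\beta$. The number of phases is therefore at most
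$$
1+\frac{H+D(1+18\beta\log T)}\beta\le21D\log T=K.
$$

**Risk and regret.** Let $C_j$, $\pi^j$, and $n_j$ be the set, mechanism, and length of phase $j$. Let $A_j$ be the event that this phase occurs and $\theta\in C_j$. On $A_j$, the choice of lottery provides a weight $\omega_j=\omega_j(\pi^j)\in[0,1]$ such that, conditionally on the past,
$$
\mathbb E[1-\omega_j]\le\frac\delta{2K},\qquad\mathbb E\Big[\omega_j\frac{\Delta_\theta(\pi^j)}{b_\theta^{C_j}(\pi^j)}\Big]\le\varphi.
$$
Whether an episode belongs to phase $j$ is determined before it starts. Wald's identity gives
$$
\mathbb E[n_j\mid\text{past},\pi^j]\;b_\theta^{C_j}(\pi^j)\le2\beta.
$$
Set $\omega=\mathbf 1_{\mathcal G}\prod_j\omega_j$. Then
$$
\mathbb E[1-\omega]\le\frac\delta2+\sum_{j\le K}\mathbb E[\mathbf 1_{A_j}(1-\omega_j)]\le\delta,
$$
$$
\mathbb E[\omega L_T^\theta]\le\sum_{j\le K}\mathbb E[\mathbf 1_{A_j}\omega_jn_j\Delta_\theta(\pi^j)]\le2K\beta\varphi.
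$$
Let $\varphi$ decrease to $\Phi(T,\delta/(2K))$. □

## C Exact Learnability

Fix $\mathsf X$, and let $e_q(\pi)$ be the probability of visiting a row outside $\mathsf X$ under $q$. It depends only on the rows of $q$ in $\mathsf X$. Write $e_\theta=e_{q_\theta}$. If $\theta\in U_\eta(\mathsf X,q)$, runs under $\theta$ and $q$ can be coupled until they leave $\mathsf X$, with error at most $m\eta$ per transition. In particular,
$$
|e_\theta(\pi)-e_q(\pi)|\le Hm\eta.\tag{7}
$$

*Proof of Theorem 4(a): necessity.* Choose $T$ and an algorithm whose trimmed regret, at some level $\delta\le\varepsilon/3$, is below $\varepsilon^2T/3$. From a run, output the first selected mechanism with $e_q>0$. If there is none, output a uniformly chosen $\pi_t$. Let $\rho$ be the output law under $q$.

Under $\theta$, the conditional probability that the output fails the condition in (2), given the run, is at most $\min\{1,L_T^\theta/(\varepsilon T)\}$. Its expectation is at most $\delta+\varepsilon/3\le2\varepsilon/3$. Under $q$, only rows in $\mathsf X$ are visited before the output is determined. For $\theta\in U_\eta(\mathsf X,q)$, the two output laws are thus within $THm\eta$ in total variation. Taking $\eta=\varepsilon/(3THm)$ proves (2). □

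*Proof of Theorem 4(a): sufficiency.* Fix $\varepsilon>0$. For each $(\mathsf X,q)$, take $\eta$ and $\rho$ from (2). Decrease $\eta$ until $\rho\{0<e_q<(Hm+1)\eta\}\le\varepsilon$. By (7), for each $\theta\in U_\eta(\mathsf X,q)$, a draw from $\rho$ satisfies
$$
\Delta_\theta(\pi)\le\varepsilon+e_\theta(\pi)/\eta\tag{8}
$$
with probability at least $1-2\varepsilon$.

For each $\mathsf X$, compactness gives finitely many tables whose open $\eta/2$-neighborhoods, in the coordinates of $\mathsf X$, cover all tables. Let $\eta_0>0$ be the smallest $\eta$ used over all $\mathsf X$, and put $M=\lceil2\eta_0^{-2}\log(2nm/\varepsilon)\rceil$.

Call a row known after $M$ visits, and estimate it from its first $M$ outcomes. By Hoeffding's inequality, all such estimates are coordinatewise accurate within $\eta_0/2$, except with probability $\varepsilon$. Initially, and after each episode in which the known set $\mathsf X$ changes, select a neighborhood containing the estimate. Draw a mechanism from its lottery, and repeat it until the next change.

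There are at most $n+1$ draws. When the estimates are accurate, the truth belongs to the corresponding $U_\eta$. Hence (8) holds throughout the run, except with probability $(2n+3)\varepsilon$. At most $nM$ episodes visit an unknown row, so the expected sum of the terms $e_\theta(\pi_t)$ is at most $nM$. Consequently,
$$
R^\star\big(T,(2n+3)\varepsilon\big)\le\varepsilon T+nM/\eta_0.
$$
The last term does not depend on $T$. Let $\varepsilon$ tend to zero sufficiently slowly with $T$. □

*Proof of Theorem 4(b).* Let $\mathcal Q$ be the topological closure of $\{q_\theta\}$.

For sufficiency, we verify (2) with a point mass. If no table in $\mathcal Q$ agrees with $q$ on $\mathsf X$, compactness makes $U_\eta(\mathsf X,q)$ empty for small $\eta$. Otherwise we may assume $q\in\mathcal Q$. If $\mathsf X_\infty(q)\subseteq\mathsf X$, use the assumed $\varepsilon$-optimal mechanism. If not, take the first $k$ with $\mathsf X_{k+1}\not\subseteq\mathsf X$. Some mechanism then leaves $\mathsf X$ under $q$ and is obedient throughout a set $U_\eta(\mathsf X_k,q)\supseteq U_\eta(\mathsf X,q)$.

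For necessity, fix $q\in\mathcal Q$ and $\mathsf X=\mathsf X_\infty(q)$. The function $e_q$ is affine, being a limit of affine functions. Apply (2) with $\varepsilon'\le\varepsilon$ such that $(d+1)(d+2)\varepsilon'<1$, and write $U=U_\eta(\mathsf X,q)$.

Suppose $\rho\{e_q>0\}>(d+1)\varepsilon'$. Then $\rho\{e_q\ge c\}>(d+1)\varepsilon'$ for some $c>0$. By a union bound, any $d+1$ of the compact convex sets $\Pi(\theta)\cap\{e_q\ge c\}$, for $\theta\in U$, intersect. Helly's theorem gives a mechanism that is obedient throughout $U$ and leaves $\mathsf X_\infty(q)$. This contradicts stabilization.

Hence $\rho\{\Delta_\theta\le\varepsilon\}\ge1-(d+2)\varepsilon'$ for every $\theta\in U$. Any $d+1$ of these compact convex sets intersect. A second application of Helly's theorem gives the required mechanism. □

## D Parameter Bounds and Examples

### D.1 Statistical Size

With $M$ models, each density is its own bracket, and no model pair can occur twice in an eluder sequence. Bounding the envelope by a sum over unordered pairs gives $\kappa\le M^2$.

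With $n$ rows and $m$ outcomes, no row can occur twice in an eluder sequence. Intervals of length $1/(mT)$ in each coordinate give $(mT)^{nm}$ brackets. Each outcome contributes at most $2w_C(x)$ to the envelope integral.

Two unit-variance Gaussians whose means differ by $a\in[-2,2]$ have $\mathsf h^2=1-e^{-a^2/8}\in[a^2/12,a^2/8]$. On means in $[-1,1]$, the density is Lipschitz in the mean with an integrable coefficient. Its square root is Lipschitz with a square-integrable coefficient. These facts give the bracket and envelope bounds. The list argument in Lemma 7, with threshold $8\eta$ and budget $12\eta$, bounds $D$ by a constant times the eluder dimension of the means at scale $T^{-1/2}$. For the stated linear class, that dimension is $O(n\log T)$ (Russo & Van Roy, 2013), and a net of the unit ball gives $\log N=O(n\log T)$.

**Remark 8 (The factors $D$ and $\kappa$ cannot be removed).** Take $M$ models, $H=1$, and $T\ge M$, so that $\log N\le\log M$.

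First, let mechanisms $1,\dots,M$ be always obedient, with outcome and payoff $\mathbf 1\{\pi=\theta\}$. Choosing any member of $C$ shows that $\Phi_{\rm rob}\le1$. Searching for the true model costs $\Omega(M)$ for $\delta\le1/4$, although $\kappa\le4$.

Second, let there be one row, with outcome uniform on $\{1,\dots,M\}\setminus\{\theta\}$. Mechanism $j$ is disobedient under $j$ and optimal otherwise. A fallback is always obedient and has gap one. One observation certifies an optimum, so $R^\star\le1$. However, $w_\Theta=1/(M-1)$, and at trimming level $\delta'\le1/(4M)$ a lottery of finite cost puts mass at least $3/4$ on the fallback. Thus $\Phi(T,\delta')\ge(M-1)/2$, although $D=1$.

### D.2 Recommendation Games

The remaining examples use one stage, two receivers, private recommendations, and obedience margin zero. An *operator* with constant utility chooses from a finite action set. An *inspector* either passes, for utility zero, or chooses a veto $j$. If the operator plays $a$, veto $j$ pays a random sign with mean $-g_j(\theta,a)\in[-1,1]$.

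Every mechanism recommends passing and draws the operator's recommendation from a distribution $p$. It is obedient exactly when
$$
\sum_ap_a\,g_j(\theta,a)\ge0\qquad\text{for every }j.
$$

*Sharpness in Theorem 2.* Let models and operator actions be indexed by $\{0,\dots,d\}$. Allow all distributions $p$, and take $g(\theta,a)=-\mathbf 1\{a=\theta\}$ with zero sender payoff. No mechanism is obedient under every model, so $\Phi_{\rm rob}=\infty$. Drawing one action uniformly and always recommending it fails with probability $1/(d+1)$ and otherwise has zero regret. □

*Proof of Proposition 5(i).* Let $\Theta=[1/4,3/4]$, and allow all distributions on three operator actions. Take $g_\pm(\theta,\cdot)=\pm(0,1-\theta,-\theta)$ and $J(p)=p_1+p_2$. Passing always reveals a Bernoulli($\theta$) outcome.

Obedience means $p_1=\theta(p_1+p_2)$, so $J_\theta^\star=1$. Action zero is always obedient and distinguishes every pair of models. Every closure is therefore a singleton.

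A mechanism with $J>0$ is obedient under at most one model. Fix $\theta$, and let $A$ be the event that the algorithm selects such a mechanism and that the first one is obedient under $\theta$. Then $\mathbb P_{\theta'}(A)\le\delta$ for every $\theta'\ne\theta$. This probability is continuous in $\theta'$, since the preceding data are at most $T$ Bernoulli draws. Thus $\mathbb P_\theta(A)\le\delta$.

The probability that the first such mechanism is disobedient under $\theta$ is also at most $\delta$. With probability at least $1-2\delta$, every episode therefore has payoff zero. Regret is never negative in this example, so the claim follows. □

*Proof of Proposition 5(ii).* Let $\theta=(e,s)$, where $e\in\mathbb R^2$ is a unit vector and $s\in\{\pm1\}$. An operator action is a triple $(V,B,\sigma)\in\{\pm2\}^2\times\{0,1\}\times\{\pm1\}$. A mechanism specifies a guess $\sigma$, a probe probability $z\in[0,1]$, and a vector $v$ with $\|v\|=1+z$. It draws $B\sim\mathrm{Bernoulli}(z)$ and the coordinates of $V$ independently, with $\mathbb EV=v$.

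Take $g=(1-\langle V,e\rangle)/4$, so that obedience means $\langle v,e\rangle\le1$. Passing reveals $s$ if $B=1$ and a blank otherwise. The unobserved sender payoff is $\mathbf 1\{\sigma=s\}$. Only mechanisms with $z=0$ are obedient under all models, and they reveal nothing. The closure is thus $\Theta$, and its two signs require different optima.

A mechanism is disobedient for a fraction $r(z)=\pi^{-1}\arccos(1/(1+z))$ of directions $e$, where $\pi$ here denotes the circle constant. For the upper bound, take $z=\sec(\pi\delta)-1\ge\pi^2\delta^2/2$ and draw the direction of $v$ uniformly, once. Repeat this mechanism until $s$ is revealed, and then use $z=0$ and $\sigma=s$. The failure probability is $\delta$, and the trimmed regret is at most $\min\{T,1/z\}$.

For the lower bound, evaluate (1) at $C=\Theta$, where $b_\theta^C\le z+1/T$. A lottery with finite cost at level $4\delta$ satisfies $\mathbb E\,r(z)\le4\delta$, by averaging over $e$. With probability at least $1/2$, it therefore has
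$$
z\le z_0:=\sec(8\pi\delta)-1=O(\delta^2).
$$
For one sign $s$, it has both $z\le z_0$ and $\sigma\ne s$ with probability at least $1/4$. Trimming removes at most $1/8$, so
$$
\Phi(T,4\delta)\ge\frac1{8(z_0+1/T)}.
$$
The numbers of rows and outcomes are fixed, giving $\Lambda_1=O(\log^2T)$. Theorem 1 yields $R^\star(T,\delta)=\Omega(\min\{T,\delta^{-2}\}/\log^2T)$. □
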